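# The Exact Cost of Graph Estimation Error in Fair Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study clustering under group fairness constraints when the graph is known only through an estimate. For the fair stochastic block model, Zhang and Wang bounded the error of fair spectral clustering (FSC) by a statistical term plus a term proportional to $\eta^2$, the squared Frobenius error of the estimated Laplacian. We first sharpen their bound for the same method, removing the statistical term and dividing the other by the number of clusters. We then determine the best error of any method. For fixed numbers of clusters and groups, the minimax number of misclassified nodes is $(1+o(1))\eta^2/(2\tau)$, where $\tau$ is an explicit function of $\eta$ and the model. This holds until the error reaches the statistical limit, whose exponent we also obtain. Finally, we give a polynomial-time algorithm that attains the minimax value, including its constant. On sparse graphs, it improves the estimation term by a factor almost linear in the number of nodes.

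## I. Introduction

Group fairness requires each sensitive group to appear in every cluster in proportion to its size [2]. Kleindessner et al. [3] imposed this requirement on spectral clustering (SC) and analyzed the result on a variant of the stochastic block model (vSBM).

Zhang and Wang [1] extended the analysis to graphs constructed from data. Consider a vSBM with $D$ nodes, $K$ clusters and edge probabilities $a>b>c>d$, and set
$$\zeta=\frac{aK^2\ln D}{D(c-d)^2}.$$
Their Proposition 1 assumes that $(1+\epsilon)K\zeta$ is small. It states that FSC with $(1+\epsilon)$-approximate spectral rotation misclassifies, with high probability, at most
$$C(1+\epsilon)\,\zeta D+C(1+\epsilon)\frac{K^2\eta^2}{D(c-d)^2}\tag{1}$$
nodes, where $\eta$ is the estimation error of the Laplacian on the fair subspace.

This bound leaves three questions. (i) Are both terms needed for FSC? (ii) How many errors does an estimation error $\eta$ force on every method? (iii) Can an efficient method reach that limit? Our contributions are the following.

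- We prove that, with the usual row-wise discretization, the first term of (1) can be deleted and $K^2$ can be replaced by $K$ in the second, under a weaker hypothesis (Proposition 1).
- We find the minimax number of misclassified nodes, with its exact leading constant when estimation error dominates and its exact exponent when statistical error dominates (Proposition 2). The degrees may diverge arbitrarily slowly.
- We attain this risk in polynomial time (Proposition 3). The algorithm is consistent for $\eta^2=o(D^2(c-d))$, whereas (1) needs $\eta^2=o(D^2(c-d)^2)$.

**Organization:** Sections II and III cover related work and background. Section IV states the error bounds, Section V describes the algorithm, and Section VI concludes. The main proofs are in the appendices.

**Notations:** $X_i$ is row $i$ of $X$. The norms $\|X\|$, $\|X\|_F$, $\|X\|_{1,1}$ and $\|X\|_{2,\infty}$ are the spectral, Frobenius, entrywise $\ell_1$ and largest row norms. The identity is $\mathbf I$, the standard basis vectors are $e_i$, and $\circ$ is the entrywise product. The map $\mathrm{diag}_0$ sets the diagonal to zero. The constant $C$ may change between lines.

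## II. Related Work

### A. Guarantees for (Fair) SC

The bounds for FSC in [1], [3], and for individual fairness in [4], give weak consistency. Without fairness constraints, row-wise eigenvector analysis gives exact recovery from the adjacency matrix [5] and the Laplacian [6], [7]. We use the leave-one-out technique of those papers. For an exactly observed block model, the optimal error exponent is known [8] and is attained by refining a rough clustering [9], [10].

### B. Clustering Corrupted Graphs

The closest work is by Makarychev, Makarychev and Vijayaraghavan [11]. They treat the ordinary block model with cluster size $m$, probabilities $p>q$ and $M$ adversarial edge changes. Under a signal-strength condition, they misclassify
$$O\Big(DKe^{-m(p-q)^2/(100p)}+\frac{M}{m(p-q)}\Big)$$
nodes, and they also give lower bounds for two clusters. The algorithms of [12], [13] retain the optimal exponent when a small fraction of the nodes is corrupted. For two clusters and constant degree, Hopkins et al. [14] approach the optimal uncorrupted accuracy when the fraction of corrupted edges is small enough. To our knowledge, no earlier work gives the leading constant of the risk as a function of an edge or Frobenius budget.

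## III. Background

### A. The vSBM

The nodes are divided into $K\ge2$ unknown clusters and $S\ge2$ known groups. Edges are independent. Two nodes of the same group are joined with probability $a$ if they share a cluster and $b$ otherwise. For different groups, the probabilities are $c$ and $d$. As in [1], [3], we take $a>b>c>d$ and assume balance.

**Assumption 1.** Every *block*, meaning the intersection of a cluster and a group, has $h=D/(KS)$ nodes.

Let $W^*$ and $L^*$ be the adjacency and Laplacian matrices, and let $Q^*\in\{0,1\}^{D\times K}$ be the cluster indicator matrix. Let $P$ contain the edge probabilities, with diagonal $a$ and row sums $\bar d$. Put $(p_1,q_1)=(a,b)$ and $(p_s,q_s)=(c,d)$ for $2\le s\le S$, and define
$$m=D/K,\qquad g=h\sum_{s=1}^S(p_s-q_s).$$
Direct multiplication shows that $\bar L=\mathbb EL^*=\bar d\,\mathbf I-P$ has the following orthogonal decomposition (see also [3]).

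| Subspace | Eigenvalue |
|---|---|
| constants | $0$ |
| constant on clusters, with sum zero | $\bar d-g$ |
| constant on groups, with sum zero | $\lambda_F=m(c+(K-1)d)$ |
| constant on blocks, with sum zero on each cluster and group | $\bar d-g+m(c-d)$ |
| sum zero on each block | $\bar d$ |

We write $\mathrm{err}(Q)$ for the number of rows in which $Q$ and $Q^*$ differ, minimized over relabelings.

### B. Fair Embedding and Spectral Rotation

Let the columns of $Z$ be an orthonormal basis for the orthogonal complement of the third subspace, and put $\Pi=ZZ^\top$. Given an estimate $\widehat L$, FSC computes
$$\widehat U\in\arg\min\{\mathrm{Tr}(U^\top\widehat LU):U\in\mathbb R^{D\times K},\ U^\top U=\mathbf I,\ \Pi U=U\}.\tag{2}$$
Spectral rotation [15] then finds an indicator matrix $\widehat Q$ and an orthogonal matrix $\widehat R$.

**Assumption 2.** For a given $\epsilon\ge0$,
$$\|\widehat Q-\sqrt m\,\widehat U\widehat R\|_F^2\le(1+\epsilon)\min_{Q,R}\|Q-\sqrt m\,\widehat UR\|_F^2 .$$

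**Remark 1.** The factor $\sqrt m$ is absent in [1]. It does not change the minimizers, but it is needed when $\epsilon>0$. The unscaled objective always lies between $(\sqrt D-\sqrt K)^2$ and $(\sqrt D+\sqrt K)^2$, so every labeling is a $(1+\epsilon)$-approximation to it for large $D/K$. We therefore read (1) under Assumption 2.

## IV. Error Analysis

### A. How Much Does FSC Lose?

**Proposition 1.** *Let Assumption 1 hold. For every $r>0$ there are $c_0,C>0$, depending only on $r$, such that if $\zeta\le c_0$, the following holds with probability at least $1-D^{-r}$. For every symmetric $\widehat L$ and every output satisfying Assumption 2,*
$$\mathrm{err}(\widehat Q)\le C\epsilon\,\zeta D+C(1+\epsilon)\frac{K\eta^2}{D(c-d)^2},\qquad \eta=\|Z^\top(\widehat L-L^*)Z\|_F.\tag{3}$$
*The first term can be deleted if $\epsilon K\zeta\le c_0$ and $\widehat Q$ selects a largest entry in each row of $\widehat U\widehat R$.*

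*Proof.* We control the sampling noise row by row and show that the rotation objective absorbs it. See Appendix A. ∎

The hypothesis of (1), with a small enough constant, implies both numerical conditions. The row-wise rule is also how [1] updates $\widehat Q$. In particular, FSC recovers all labels when $\eta^2$ is below a constant multiple of $D(c-d)^2/((1+\epsilon)K)$.

**Remark 2.** The order of the coefficient of $\eta^2$ cannot be improved for FSC when $K$, $S$ and the ratios $a:b:c:d$ are fixed. Delete all edges at $K$ nodes of one group, which costs $\eta^2=O(D^2a^2)$ with high probability. The constant vector and the differences of the indicators of these nodes span a solution of (2). Its other $D-K$ rows are identical. The row-wise rule with fixed tie-breaking therefore makes at least $D-K-m$ errors.

### B. How Much Must Every Method Lose?

An *$\eta$-accurate estimator* is any random Laplacian $\widehat L$ with $\|Z^\top(\widehat L-L^*)Z\|_F\le\eta$. It may depend arbitrarily on $W^*$ and $Q^*$. Define
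$$\mathcal R(\eta)=\inf_{\widehat Q}\ \sup_{Q^*,\,\widehat L}\ \mathbb E\,\mathrm{err}\big(\widehat Q(\widehat L)\big).$$
The supremum is over clusterings satisfying Assumption 1 and $\eta$-accurate estimators. The infimum is over randomized methods that know the groups and the parameters.

**Assumption 3.** As $D\to\infty$, $K$ and $S$ are fixed, $a\le\kappa d$ and $a\le1-1/\kappa$ for a constant $\kappa$, and
$$\frac{D(c-d)^2}{a\ln(2+Da)}\to\infty,\qquad \eta^2=o\big(D^2(c-d)\big).$$

When the ratios $a:b:c:d$ are fixed, the first limit only says that $Da\to\infty$. The concave function
$$\phi_s(\theta)=-\ln\big[(1-p_s+p_se^{-\theta})(1-q_s+q_se^{\theta})\big]$$
is maximized at $\theta_s^*=\frac12\ln\frac{p_s(1-q_s)}{q_s(1-p_s)}$. Set
$$\psi(\lambda)=h\sum_s\phi_s\big(\min\{\lambda,\theta_s^*\}\big),\qquad I=\max\psi=-2h\sum_s\ln\Big(\sqrt{p_sq_s}+\sqrt{(1-p_s)(1-q_s)}\Big),$$
and
$$\tau(x)=\sup_{\lambda>0}\frac{\psi(\lambda)-x}{\lambda},\qquad 0\le x\le I.\tag{4}$$
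The function $\tau$ decreases from $\tau(0)=g$ to $\tau(I)=0$.

**Proposition 2.** *Let Assumptions 1 and 3 hold, and put $x=\ln(Dg/\eta^2)$, with $x=\infty$ if $\eta=0$.*

*(i) If $\eta^2/g\to\infty$ and $\limsup x/I<1$, then*
$$\mathcal R(\eta)=(1+o(1))\,\frac{\eta^2}{2\tau(x)}.\tag{5}$$

*(ii) If $\liminf x/I\ge1$ and $\limsup I/\ln D<1$, then $\mathcal R(\eta)=De^{-(1+o(1))I}$.*

*The lower bounds remain valid if $\|\widehat L-L^*\|_F\le\eta$ is required.*

*Proof.* The upper bounds follow from Section V. For the lower bound in (i), we couple two vSBM graphs with different clusterings and present the midpoint of their Laplacians. See Appendix B. ∎

Informally, the worst estimator spends its budget on the least well separated nodes, a fraction of about $e^{-x}$. Each resulting mistake costs $2\tau(x)$.

### C. Connections to Existing Works

*1) Connections to the bound (1):* That bound is $o(D)$ only if $\zeta\to0$. In this regime, $\eta^2/g\to\infty$ gives $x\le\ln D=o(I)$, and (5) becomes
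$$\mathcal R(\eta)=(1+o(1))\frac{KS\,\eta^2}{2D\,[(a-b)+(S-1)(c-d)]}.$$
This is smaller than the second term of (1) by a factor of order at least $1/(c-d)$. For polylogarithmic degrees, the factor is $D/\mathrm{polylog}\,D$. By Remark 2, FSC itself cannot achieve it.

*2) Connections to robust community detection:* In the ordinary block model, thresholding the weights and applying [11] already gives the order $\eta^2/g$, plus a statistical term with a suboptimal exponent. Proposition 2 supplies the exact constant and its dependence on the budget, down to the optimal statistical error.

## V. The Proposed Algorithm

### A. Algorithm

The algorithm has parameters $x\ge0$ and a small $\delta>0$, with $x+\delta I<I$. Put $\tau_0=\tau(x+\delta I)$ and $\tau'=(1-5\delta)\tau_0$. Let $\lambda$ attain the supremum defining $\tau_0$. Set
$$(\Omega_{ij},P^0_{ij})=\begin{cases}(\min\{1,\theta_1^*/\lambda\},\ b)&i,j\text{ in the same group},\\(\min\{1,\theta_2^*/\lambda\},\ d)&\text{otherwise}.\end{cases}$$
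The score of a row $w$ for node $i$ and cluster $k$ is
$$\sigma_{ik}(w;Q)=\sum_j\Omega_{ij}(w_j-P^0_{ij})Q_{jk}.$$
Its *$k$-margin* is $\min_{l\ne k}[\sigma_{ik}(w;Q)-\sigma_{il}(w;Q)]$.

**Algorithm 1.**

1. *Round.* Set $\widehat W=-\mathrm{diag}_0\big(\Pi\widehat L\Pi+\lambda_F(\mathbf I-\Pi)\big)$ and $A_{ij}=\mathbb 1\{\widehat W_{ij}\ge1/2\}$.
2. *Initialize.* Maximize $\sum(A_{ij}-\frac{c+d}2)X_{ij}$, summed over pairs in different groups, subject to $X\succeq0$, $X_{ij}\ge0$ and $X_{ii}=1$. Obtain $Q$ by constant-factor $k$-means [18] on the Gram vectors of $X$.
3. *Refine.* For $\lceil\log_2D\rceil+1$ rounds, simultaneously move every node $i$ to $\arg\max_k\sigma_{ik}(A_i;Q)$.
4. *Filter.* Let $\widehat P$ be the probability matrix for the labels $Q$. Find a nonnegative diagonal $\Lambda$ of least trace with $\pm(A-\widehat P)\preceq\delta^2\tau_0\mathbf I+\Lambda$. Put
$$\mathcal B=\{i:\max(\Lambda_{ii},\|\widehat W_i-A_i\|^2)>\delta^2\tau_0\}.$$
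Let $Q^{\mathcal B}$ be $Q$ with the rows in $\mathcal B$ set to zero.
5. *Measure.* For all $i,k$, let $u_{ik}$ be the minimum of
$$\sum_{j\notin\mathcal B}\big[(1-w_j)\widehat W_{ij}^2+w_j(1-\widehat W_{ij})^2\big]$$
over $w\in[0,1]^D$ with $k$-margin at least $\tau'$ under $Q^{\mathcal B}$. Set $u_{ik}=\infty$ if there is no such $w$.
6. *Label.* If some $u_{ik}\le\delta\tau'$, give node $i$ label $k$. Otherwise, draw its label from any distribution giving each $k$ probability at least $(1-u_{ik}/\tau')_+$.

Steps 2 and 3 adapt the semidefinite initialization of [11], [17] and the refinement of [9]. The capped weights are in the spirit of Huber's robust test [16], and spectral certificates are used to discard suspicious nodes in [12]. Steps 4–6 together yield the exact constant.

### B. Accuracy and Complexity Analysis

**Lemma 1.** *For every node $i$ and nonempty $\mathcal K\subseteq[K]$, we have $\sum_{k\in\mathcal K}u_{ik}\ge(|\mathcal K|-1)\tau'$.*

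*Proof.* Assume all terms are finite, take minimizers $w^k$, and restrict all vectors to $\mathcal B^c$. Adding the margin constraints for $k\neq l$ gives $\|w^k-w^l\|_1\ge2\tau'$. Put $v^k_j=\mathbb 1\{\xi\le w^k_j\}$ for a single uniform $\xi\in[0,1]$. Then $u_{ik}=\mathbb E\|\widehat W_i-v^k\|^2$ and $\mathbb E\|v^k-v^l\|^2\ge2\tau'$. Now take expectations in
$$\sum_{k\in\mathcal K}\|\widehat W_i-v^k\|^2\ge\frac1{|\mathcal K|}\sum_{k<l}\|v^k-v^l\|^2,$$
which holds because the centroid minimizes the sum of squared distances. ∎

Applying the lemma to $\{k:u_{ik}<\tau'\}$ gives $\sum_k(1-u_{ik}/\tau')_+\le1$. Applying it to pairs shows that $u_{il}\le\delta\tau'$ forces $u_{ik}\ge(1-\delta)\tau'$ for $k\ne l$. Thus Step 6 is well defined, and
$$\Pr(i\text{ does not receive label }k)\le\frac{u_{ik}}{(1-\delta)\tau'}\,\mathbb 1\{u_{ik}>\delta\tau'\}.\tag{6}$$

**Proposition 3.** *Let Assumptions 1 and 3 hold, and let $x\ge0$ satisfy $\limsup x/I<1$. There is a constant $C$ such that, for every sufficiently small fixed $\delta$ and all large $D$, Algorithm 1 satisfies*
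$$\mathbb E\,\mathrm{err}(\widehat Q)\le(1+C\sqrt\delta)\frac{\eta^2}{2\tau(x)}+\delta De^{-x}+\frac1D$$
*for all $Q^*$ and all $\eta$-accurate estimators.*

*Proof.* We sum (6) and use the filter to charge each perturbed pair to only one endpoint. See Appendix C. ∎

The algorithm solves two semidefinite programs, one approximate $k$-means problem and $DK$ linear programs, and performs $O(\log D)$ matrix products. Its running time is polynomial. As usual, we treat the convex programs as solved exactly.

## VI. Conclusion

We sharpened the guarantee for FSC on estimated graphs and determined the cost of graph estimation error for the best possible method. Proposition 1 allows $K$ and $S$ to grow. Propositions 2 and 3 assume that they are fixed and that the edge probabilities are known. Removing these restrictions, and analyzing particular graph learning methods instead of the worst case, are left open.

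## Appendix A: Proof of Proposition 1

We use three standard results.

- *Matrix Bernstein* [19]. Consider independent centered matrices $X_j$ of dimensions at most $D$, with $\|X_j\|\le B$. Suppose $\|\sum\mathbb EX_jX_j^\top\|$ and $\|\sum\mathbb EX_j^\top X_j\|$ are at most $v$. Then $\|\sum X_j\|\le C_r(\sqrt{v\ln D}+B\ln D)$ with probability at least $1-D^{-r-3}$.
- *Davis–Kahan* [20]. Let $U,U'$ be orthonormal bases of bottom-$K$ eigenspaces of symmetric $M,M'$, with eigenvalues in increasing order. If $\lambda_{K+1}(M)-\lambda_K(M')\ge\Delta>0$, then $\|UU^\top-U'U'^\top\|\le\|(M-M')U'\|/\Delta$.
- *Its variant* [21]. If instead $\lambda_{K+1}(M)-\lambda_K(M)\ge\Delta$, then $\|U'O-U\|_F\le2^{3/2}\|M-M'\|_F/\Delta$ for some orthogonal $O$.

Put $\gamma=m(c-d)/2$, and note that $g\ge\gamma$.

**Lemma 2.** *If $\zeta\le c_0$, then with probability at least $1-D^{-r}$, the $K$-th eigengap of $Z^\top L^*Z$ is at least $\gamma/2$, and (2) for $L^*$ has a solution $U$ with*
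$$\sqrt m\,U=Q^*H+V,\quad Q^{*\top}V=0,\quad\|V\|_{2,\infty}\le C\sqrt\zeta,\quad 0\preceq\mathbf I-H\preceq C\zeta\,\mathbf I.$$

*Proof.* Write
$$N=L^*-\bar L=\sum_{i<j}(W^*_{ij}-P_{ij})(e_i-e_j)(e_i-e_j)^\top,$$
and let $N^{(i)}$ collect the terms involving node $i$. Let $U$ and $U^{(i)}$ be eigenvector solutions of (2) for $L^*$ and $L^*-N^{(i)}$. Then $U^{(i)}$ is independent of $N^{(i)}$. Set $\mu=\|U\|_{2,\infty}$ and $\mu_i=\|U^{(i)}\|_{2,\infty}$.

The hypothesis implies $Da\ge\ln D$. Apply Bernstein with $(B,v)=(2,2Da)$, and conditionally on $U^{(i)}$ with $(B,v)=(2\sqrt2\mu_i,8Da\mu_i^2)$. With the stated probability, for all $i$,
$$\|N\|,\ \|N-N^{(i)}\|\le\rho,\qquad\|N^{(i)}U^{(i)}\|\le\rho\mu_i,\qquad\rho=C\sqrt{Da\ln D}.$$
Here $\rho/\gamma=O(\sqrt\zeta)$ is small.

By the table in Section III and Weyl's inequality, both matrices, restricted to the range of $\Pi$, have $K$ eigenvalues at most $\bar d-g+\rho$. Their other eigenvalues are at least $\bar d-g+\gamma-\rho$. This gives the eigengap and
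$$\|UU^\top-U^{(i)}U^{(i)\top}\|\le2\rho\mu_i/\gamma.$$
Since $\mu=\|UU^\top\|_{2,\infty}$, it follows that $\mu_i\le2\mu$. The $i$-th rows of $N$ and $N^{(i)}$ agree, so
$$\|e_i^\top NU\|\le\rho\mu_i+2\rho^2\mu_i/\gamma\le3\rho\mu.$$

Let $\Pi_1,\Pi_2$ project onto the last two subspaces of the table, with eigenvalues $\nu_1,\nu_2$. They are signed sums of four and two averaging operators, so their absolute row sums are at most $4$ and $2$. The eigenvalue equation $\Pi L^*U=U\Sigma$ gives
$$\Pi_jU(\nu_j\mathbf I-\Sigma)=-\Pi_jNU,\qquad\nu_j\mathbf I-\Sigma\succeq(\gamma/2)\mathbf I.$$
Hence $V_0=(\Pi_1+\Pi_2)U$ satisfies $\|V_0\|_{2,\infty}\le36\rho\mu/\gamma$ and $\|V_0\|\le4\rho/\gamma$.

We have $U=Q^*H/\sqrt m+V_0$ with $H^\top H=\mathbf I-V_0^\top V_0$. Thus $\mu\le m^{-1/2}+36\rho\mu/\gamma$, and so $\mu\le2m^{-1/2}$. Rotate $U$ to make $H$ positive semidefinite, and take $V=\sqrt m\,V_0$. ∎

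We now prove the proposition. By [21], some orthogonal $O$ gives
$$Y:=\sqrt m\,\widehat UO=Q^*+E_1+E_2,\qquad E_1=Q^*(H-\mathbf I)+V,$$
where
$$\|E_2\|_F^2\le\beta:=\frac{128K\eta^2}{D(c-d)^2}.$$
Let $R=O^\top\widehat R$ have columns $r_l$, and put $\Xi=\widehat QR^\top-Q^*$. Each row of $\Xi$ has the form $r_l-e_k$.

The pairs with $\|r_l-e_k\|<1/\sqrt2$ form a matching, since both families have pairwise distances $\sqrt2$. Relabel so that matched indices are equal. The number $t$ of rows where $\widehat Q$ and $Q^*$ differ then satisfies $t\le2\|\Xi\|_F^2$.

Because $Q^{*\top}V=0$,
$$\langle\Xi,V\rangle=\langle(\widehat Q-Q^*)R^\top,V\rangle\le\sqrt2\,t\,\|V\|_{2,\infty}.$$
Expanding $(Q^*+\Xi)^\top(Q^*+\Xi)$ gives
$$-(Q^{*\top}\Xi+\Xi^\top Q^*)=\Xi^\top\Xi+R(m\mathbf I-\widehat Q^\top\widehat Q)R^\top.$$
The right side has nuclear norm at most $\|\Xi\|_F^2+2t$. Therefore $\langle\Xi,Q^*(H-\mathbf I)\rangle\le C\zeta\|\Xi\|_F^2$. For small $c_0$, we conclude that $\langle\Xi,E_1\rangle\le\|\Xi\|_F^2/8$.

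Assumption 2 gives $\|\Xi-E_1-E_2\|_F^2\le(1+\epsilon)\|E_1+E_2\|_F^2$. Expand this and use $2\langle\Xi,E_2\rangle\le\|\Xi\|_F^2/4+4\beta$ and $\|E_1\|_F^2\le C\zeta D$. We obtain
$$\|\Xi\|_F^2\le C\epsilon\zeta D+8(1+\epsilon)\beta,\tag{7}$$
which proves (3).

For the last claim, the first term in (7) is at most $m/50$. If $\|\Xi\|_F^2>m/25$, it can be absorbed into the left side. Otherwise, every cluster contains a row of $\Xi$ of norm at most $1/5$, so $\|r_k-e_k\|\le1/5$ for all $k$.

The row-wise rule selects the $r_l$ nearest to $Y_i$, and $\|E_1\|_{2,\infty}\le1/4$. If node $i$ is in cluster $k$ and $\|(E_2)_i\|\le1/4$, then $\|Y_i-r_k\|\le0.7<1/\sqrt2$, so its label is correct. Hence $t\le16\beta$. ∎

## Appendix B: Proof of Proposition 2

Put $\theta^*=\max_s\theta_s^*$. For $\lambda\ge0$, let $\theta_s=\min\{\lambda,\theta_s^*\}$ and
$$\alpha_s=\frac{p_se^{-\theta_s}}{1-p_s+p_se^{-\theta_s}},\qquad\beta_s=\frac{q_se^{\theta_s}}{1-q_s+q_se^{\theta_s}}.$$
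Then $q_s\le\beta_s\le\alpha_s\le p_s$. Let $\mathrm{KL}_s=\mathrm{KL}(\alpha_s\|p_s)+\mathrm{KL}(\beta_s\|q_s)$ be the sum of the two Bernoulli divergences.

**Lemma 3.** *Under Assumption 3:*

*(a) $I\asymp g^2/(Da)$ and $\theta^*\asymp I/g$. Hence $I\to\infty$, $I=O(Da)$, $\sqrt{Da}=o(g)$ and $\ln(Da)=o(I)$.*

*(b) $(1-x/I)g/C\le\tau(x)\le g$. Also, $0\le\tau(x)-\tau(x+y)\le Cg\sqrt{y/I}$ for $x,y\ge0$ with $x+y\le I$.*

*(c) For each $y\in[0,I)$, some $\lambda\in[0,\theta^*]$ satisfies $h\sum_s\mathrm{KL}_s=y$ and $h\sum_s(\alpha_s-\beta_s)\le\tau(y)$. For $y=0$, one can take $\lambda=0$.*

*Proof.* All edge probabilities are of order $a$ and bounded away from one. Thus $\theta_s^*\asymp(p_s-q_s)/a$ and $\phi_s(\theta_s^*)\asymp(p_s-q_s)^2/a$, which gives (a).

The function $\psi$ is concave with $\psi(0)=0$ and $\psi'(0)=g$, so $\tau(x)\le\tau(0)=g$. Taking $\lambda=\theta^*$ gives the lower bound in (b). For bounded $\lambda$,
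$$\psi(\lambda)\ge h\sum_s\phi_s(\lambda)\ge g\lambda-CDa\lambda^2.$$
Taking $\lambda=\sqrt{y/(Da)}$ gives $\tau(0)-\tau(y)\le Cg\sqrt{y/I}$. Since $\tau$ is convex and nonincreasing, (b) follows.

Finally, $\mathrm{KL}_s=\phi_s(\theta_s)-\theta_s(\alpha_s-\beta_s)$, and $\alpha_s=\beta_s$ whenever $\theta_s<\lambda$. Hence
$$h\sum_s\mathrm{KL}_s=\psi(\lambda)-\lambda h\sum_s(\alpha_s-\beta_s).$$
This quantity moves continuously from $0$ to $I$ on $[0,\theta^*]$. Choose $\lambda$ where it equals $y$, and use (4). ∎

*1) Upper bounds.* In case (i), apply Proposition 3 and note that $De^{-x}=\eta^2/g\le\eta^2/\tau(x)$. Then let $\delta\to0$. In case (ii), apply it with parameter $(1-\delta')I$, use Lemma 3(b), and let $\delta'\to0$.

*2) The prior.* Fix a small $\delta>0$ and a balanced clustering. Form $\mathcal J$ by taking $j=\lfloor\delta h\rfloor$ nodes of group 1 from each of clusters 1 and 2. Assign the labels $1,2$ on $\mathcal J$ uniformly, using each $j$ times. All other labels stay fixed.

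For $k=1,2$, let $\mathcal V_{ks}$ be block $(k,s)$ with $\mathcal J$ removed, and let $h_s\le h$ be its size. The *outside row* of $u\in\mathcal J$ lists its edges to these $2S$ sets. If $u$ has label $k$, let $X_s$ and $Y_s$ count its neighbors in $\mathcal V_{ks}$ and $\mathcal V_{3-k,s}$. These counts have laws $\mathrm{Bin}(h_s,p_s)$ and $\mathrm{Bin}(h_s,q_s)$. They are mutually independent, across nodes as well, and independent of the labels.

*3) Selecting pairs in case (i).* Apply Lemma 3(c) with $y=(x-\delta I)_+$, and put
$$\omega=2\sqrt{Sha}=o(g),\qquad t=\Big\lfloor\frac{\eta^2}{2\tau(y)+5\sqrt\delta\,g}\Big\rfloor.$$
Then $t\asymp\eta^2/g$, so $t\to\infty$ and $t=o(D)$.

Mark $u$ if $|X_s-h_s\alpha_s|\le\omega$ and $|Y_s-h_s\beta_s|\le\omega$ for all $s$. Under the tilted probabilities $\alpha_s,\beta_s$, Chebyshev's inequality gives this event probability at least $1/2$. On the event, the log-likelihood ratio of the tilted law to the true law is at most $y+2S\omega\lambda$. The number $M$ of marked nodes is therefore binomial, with
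$$\mathbb EM\ge je^{-y-2S\omega\lambda}.$$
If $y=0$, this bound equals $j$. If $y>0$, then $\omega\lambda=O(\sqrt I)$, and the bound is at least $(\eta^2/g)e^{\delta I/2}$ for large $D$. By Lemma 3(a), $\mathbb EM/(t+\omega)\to\infty$ in both cases.

The *signature* of a node consists of its mark and its total $\sum_s(X_s+Y_s)$. Marked nodes have at most $4S\omega+1$ signatures. Pair marked nodes of equal signature in index order. With probability $1-o(1)$, this gives at least $3t$ pairs.

The pairing is independent of the labels. The indicators that pairs have opposite labels have means $1/2+o(1)$ and covariances $o(1)$. By Chebyshev's inequality, at least $t$ pairs have opposite labels with probability $1-o(1)$.

Exchange the labels within the first $t$ such pairs to obtain $Q'$. If there are fewer, change nothing. Given the signatures, this map is an involution on labelings, so $Q'$ is again uniform.

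*4) Coupling the graphs.* For each exchanged pair $(u,v)$, treat each $\mathcal V_{ks}$ separately. Suppose the two neighborhoods there have sizes $n_u\ge n_v$, the other case being symmetric. Choose uniformly $n_u-n_v$ neighbors of $u$ that are not neighbors of $v$, and transfer them to $v$.

The union and intersection of the neighborhoods are unchanged. Their symmetric difference is again split uniformly, with the sizes exchanged. Hence the new outside rows of $(u,v)$ have the conditional law of the old rows of $(v,u)$. Since the signatures agree, this is the correct conditional law under $Q'$.

These transfers preserve every degree. There are at most $2\tau(y)+4S\omega$ of them per pair, and each changes four entries of the Laplacian.

Inside $\mathcal J$, generate both graphs from common uniform variables, using the probabilities for $Q^*$ and $Q'$. Keep all remaining edges identical. The resulting pair $(Q',L')$ has the same law as $(Q^*,L^*)$.

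Given the labels, at most $4tj(a-b)\le4\delta tg$ edges inside $\mathcal J$ differ in expectation. Each degree change has mean zero, and its variance is at most the expected number of differing edges at that node. These edges therefore contribute at most $16\delta tg$ to $\mathbb E\|L^*-L'\|_F^2$. By Markov's inequality, with probability at least $1-\sqrt\delta-o(1)$, the exchange takes place and
$$\|L^*-L'\|_F^2\le4t\big(2\tau(y)+4S\omega+4\sqrt\delta\,g\big)\le4\eta^2.$$

On this event, let both estimators output the Laplacian $(L^*+L')/2$. Otherwise, let each output its true Laplacian. Both are $\eta$-accurate. On the event, a method receives the same input for two clusterings at distance $2t$, so its two errors sum to at least $2t$. Therefore
$$\mathcal R(\eta)\ge(1-\sqrt\delta-o(1))\,t.$$
Lemma 3(b) gives $\tau(y)\le\tau(x)+Cg\sqrt\delta$ and $\tau(x)\asymp g$. Letting $\delta\to0$ proves (5).

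*5) Lower bound in case (ii).* Use the same prior and take $\widehat L=L^*$. Now mark a node if $X_s=Y_s$ for all $s$. Its outside row then has the same likelihood under both labels. With $B_s=\sqrt{p_sq_s}+\sqrt{(1-p_s)(1-q_s)}$,
$$\Pr(X_s=Y_s)=B_s^{2h_s}\sum_n\Pr\big(\mathrm{Bin}(h_s,\sqrt{p_sq_s}/B_s)=n\big)^2\ge\frac{B_s^{2h}}{C\sqrt{Da}},$$
by the Chebyshev and Cauchy–Schwarz inequalities. Pair the marked nodes in index order. Since $\limsup I/\ln D<1$, the expected number of pairs with opposite labels is at least $De^{-(1+o(1))I}$.

For such a pair, reveal all outside rows and all other labels. Its two orientations are equally likely. They are distinguished by at most $4j$ edges inside $\mathcal J$, so their Bhattacharyya coefficient is at least $B_1^{4j}\ge e^{-2\delta I}$. By Le Cam's inequality, every test errs with probability at least $e^{-4\delta I}/4$.

Relabel the output to agree best with the fixed labels outside $\mathcal J$. If $\mathrm{err}<m/4$, this is the optimal relabeling. Otherwise $\mathrm{err}\ge|\mathcal J|$. In both cases, $\mathrm{err}$ is at least the resulting number of mistakes in $\mathcal J$. Summing over pairs gives $\mathcal R(\eta)\ge De^{-(1+4\delta+o(1))I}$. Let $\delta\to0$. ∎

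## Appendix C: Proof of Proposition 3

We use the following case of [22, Theorem 1.1]. Suppose edges are independent and the largest edge probability is $a$. With probability at least $1-D^{-3}$, deleting the edges at any set of at most $10/a$ nodes leaves an adjacency matrix within $C(\sqrt{Da}+\sqrt{d'})$ of $\mathbb EW^*$ in spectral norm. Here $d'$ is the largest remaining degree.

Fix $\delta$ small enough that $\tau_0\asymp g$, using Lemma 3. Terms $O(\cdot)$ and $o(\cdot)$ below may depend on $\delta$, but $C$ does not.

*1) A good event.* Since $\Pi\bar L\Pi+\lambda_F(\mathbf I-\Pi)=\bar L$, we have $\widehat W=W^*+E+G$, where
$$E=-\mathrm{diag}_0(\Pi(\widehat L-L^*)\Pi),\qquad G=\mathrm{diag}_0(N-\Pi N\Pi),\qquad N=L^*-\bar L.$$
The matrix $E$ is symmetric, and $\|E\|_F\le\eta$.

Let $\Gamma$ be the operator that averages within groups. Since $N\mathbf 1=0$, we have $N-\Pi N\Pi=\Gamma N+N\Gamma-\Gamma N\Gamma$. Each entry of $N\Gamma$ is $\pm S/D$ times a sum of at most $D$ independent centered edge indicators. Bernstein's inequality gives, with probability at least $1-D^{-3}$,
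$$\max_{ij}|G_{ij}|\le C\frac{\sqrt{Da\ln D}+\ln D}{D}=o(1),\qquad\|G\|_{2,\infty}^2=o(g).\tag{8}$$

From now on, the *margin* of a row for node $i$ refers to the true cluster of $i$. Call $i$ *atypical* if $W^*_i$ has margin below $\tau_0-1$ under $Q^*$. The terms involving $P^0$ cancel by balance. Adding an independent self-loop of probability $a$ increases each score difference by at most one. The resulting difference $\Delta$ satisfies $\mathbb Ee^{-\lambda\Delta}=e^{-\psi(\lambda)}$. Thus
$$\Pr(i\text{ is atypical})\le Ke^{\lambda\tau_0-\psi(\lambda)}=Ke^{-x-\delta I}.$$

Obtain $W^\circ$ from $W^*$ by deleting the edges at nodes of degree above $C_0Da$, and put $f=\|W^*-W^\circ\|_{1,1}$. Since $I=O(Da)$, a Chernoff bound gives $\mathbb Ef\le De^{-I}$ for a large constant $C_0$. Let $n_0$ be $f$ plus the number of atypical nodes. Then
$$\mathbb En_0\le(K+1)De^{-x-\delta I}.\tag{9}$$
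Call a node *bad* if it is atypical or its rows in $W^*$ and $W^\circ$ differ. There are at most $n_0$ bad nodes.

If $n_0\le D$, at most $1/a$ nodes exceed the degree threshold, so [22] applies. By Markov's inequality, outside an event of probability $2D^{-3}+o(e^{-x})$, we have (8) and
$$n_0\le De^{-\delta I/2},\qquad\|W^\circ-P\|\le\rho:=C\sqrt{Da}=o(D(c-d)).$$
The exceptional event contributes at most $1/D+o(De^{-x})$ to the risk. We work on the good event, and put $T=n_0+\eta^2/g=o(D)$.

If $A_{ij}\ne W^*_{ij}$, then $|E_{ij}|\ge1/4$. Hence
$$\|A-W^\circ\|_{1,1}\le16\eta^2+f,\tag{10}$$
which is both $O(gT)$ and $o(D^2(c-d))$.

*2) Stability of scores.* Taking the block-diagonal part of a matrix does not increase its spectral norm, so $\|\Omega\circ X\|\le2\|X\|$ for all $X$. Also $|P_{ij}-P^0_{ij}|\le g/h$.

Suppose the rows of $Q$ are basis vectors or zero, and $t=o(D)$ of them differ from $Q^*$. Call $i$ *$Q$-stable* if
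$$\max_k|\sigma_{ik}(W_i^\circ;Q)-\sigma_{ik}(W_i^\circ;Q^*)|\le\delta\tau_0.$$
Split $W^\circ-P^0$ into $P-P^0$ and $W^\circ-P$. The first part changes each score by at most $tg/h=o(g)$. The second gives a matrix of changes with squared Frobenius norm at most $8\rho^2t$. Thus all but $32\rho^2t/(\delta\tau_0)^2=o(t)$ nodes are $Q$-stable.

*3) Initialization.* Compare the optimizer $X$ with the feasible point $X^*=Q^*Q^{*\top}$. Both have nuclear norm $D$ and entries in $[0,1]$. Summing over pairs in different groups gives
$$\frac{c-d}2\sum|X_{ij}-X^*_{ij}|\le4\rho D+\|A-W^\circ\|_{1,1}=o(D^2(c-d)).$$
So the mean squared distance between the Gram vectors of two different blocks of one cluster is $o(1)$. This mean equals the sum of the two block variances and the squared distance between the block means.

The Gram vectors therefore have total squared distance $o(D)$ from their cluster means, which have norms $1-o(1)$. The same display shows that different cluster means have inner products $o(1)$. Hence the $k$-means solution has cost $o(D)$, and each cluster mean is within $o(1)$ of a distinct center. Step 2 thus makes $o(D)$ mistakes. We fix the corresponding relabeling.

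*4) Refinement.* Suppose $i$ is $Q$-stable and not bad, and $\|A_i-W_i^\circ\|_1\le\delta\tau_0$. Then $A_i$ has margin at least $\tau_0-1-3\delta\tau_0>0$. By (10), one round turns $t=o(D)$ mistakes into at most $O(T)+t/2$. The final count is at most $O(T)+1/2$. It is an integer, so it is $O(T)$.

*5) Filtering.* Every symmetric $X$ satisfies $\pm X\preceq\mathrm{diag}(\sum_j|X_{ij}|)$. Apply this to $A-W^\circ$ and $P-\widehat P$, whose entrywise $\ell_1$ norms are $O(gT)$. Since $\rho\le\delta^2\tau_0$, this gives a feasible matrix in Step 4, and so $\mathrm{Tr}\,\Lambda=O(gT)$.

Rounding gives $\|\widehat W_i-A_i\|\le\|E_i\|+\|G_i\|$. Together with (8), these bounds show that $|\mathcal B|=O(T)$. The definition of $\mathcal B$ also gives
$$\|(A-\widehat P)_{\mathcal B^c\times\mathcal B^c}\|\le2\delta^2\tau_0.\tag{11}$$

*6) Counting mistakes.* Discard the nodes that are bad or not $Q^{\mathcal B}$-stable, and count them as mistakes. There are at most $n_0+o(T)$ of them. For every remaining node, $W_i^*$ has margin at least $(1-3\delta)\tau_0$ under $Q^{\mathcal B}$. Put
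$$\mathcal H=\{i\in[D]:\|E_i\|^2>\delta\tau'/4\},\qquad\mathcal H'=\mathcal H\setminus\mathcal B,$$
so that $|\mathcal H|\le4\eta^2/(\delta\tau')$.

Write $u_i$ for $u_{ik}$ at the true cluster of $i$. A remaining node outside $\mathcal H$ has $u_i\le\|E_i+G_i\|^2\le\delta\tau'$. By (6), it is labeled correctly.

Let $W^\sharp$ equal $A$ on $\mathcal H'\times\mathcal H'$ and $W^*$ elsewhere. On that submatrix, write
$$A-W^\circ=\big[(A-\widehat P)+(P-W^\circ)\big]+(\widehat P-P).$$
The last term changes each score by at most $|\mathcal H|g/h=o(g)$. The bracket has spectral norm at most $3\delta^2\tau_0$ by (11). Its score changes thus have total square at most $36\delta^4\tau_0^2|\mathcal H|$.

Discard the nodes, at most $144\delta^2|\mathcal H|$ of them, for which one of these changes exceeds $\delta\tau_0/2$. For each remaining $i\in\mathcal H$, the row $W_i^\sharp$ has margin at least $\tau'$. It is feasible in Step 5, so
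$$\sum_{\text{remaining }i\in\mathcal H}u_i\le\sum_{(i,j)\in\mathcal H\times\mathcal B^c}(\widehat W_{ij}-W^\sharp_{ij})^2.$$

The pairs in $\mathcal H'\times\mathcal H'$ contribute at most $\delta^2\tau_0|\mathcal H|$, by the definition of $\mathcal B$. The other pairs never include both $(i,j)$ and $(j,i)$, since that would put both nodes in $\mathcal H'$. On those pairs, symmetry gives $\sum E_{ij}^2\le\eta^2/2$, and (8) gives $\sum G_{ij}^2\le|\mathcal H|\,o(g)=o(\eta^2)$.

By (6), the expected number of mistakes over the randomness in Step 6 is at most
$$n_0+o(T)+144\delta^2|\mathcal H|+\frac{(1+o(1))\eta^2/2+\delta^2\tau_0|\mathcal H|}{(1-\delta)\tau'}\le2n_0+(1+C\delta)\frac{\eta^2}{2\tau_0}.$$
Lemma 3(b) gives $\tau_0\ge(1-C\sqrt\delta)\tau(x)$. Taking expectations, using (9) and adding the exceptional event proves the proposition. ∎
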